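\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A short proof of null controllability for coupled\\ fourth order backward stochastic parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Yu Wang: two coupled fourth order backward stochastic parabolic equations, with clamped boundary conditions on a bounded connected $C^4$ domain, are null controllable by one localized control in the drift. As in that theorem, the coupling coefficient has a fixed sign and stays away from zero on an open part of the control region. Our proof needs only bounded adapted coefficients. We derive the required stochastic Carleman estimate from the interior Carleman estimate for the Laplacian, which we also prove, by a Sobolev extension, the Fourier transform in time and the It\^o isometry. No fourth order weighted identity and no boundary integral is used.
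\end{abstract}

\section{Introduction}

Fix $T>0$. We work on a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with its augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. As in \cite{LZ}, a subscript $\F$ on a Lebesgue space indicates progressively measurable processes, and a subscript $\mathcal F_t$ indicates $\mathcal F_t$-measurable random variables.

Let $G\subset\R^n$, $n\ge1$, be a bounded connected open set whose boundary $\Gamma$ is of class $C^4$, with outer normal $\nu$. Put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. The control region is a measurable set $G_0\subset G$ with indicator function $\chi_{G_0}$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(G)$, also for pairs of functions.

The controlled system is
\begin{equation}\label{eq:y}
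\left\{\begin{aligned}
&dy_1-\Delta^2y_1\,dt=(a_1y_1+a_2y_2+a_3Y_1)\,dt+Y_1\,dW(t)&&\text{in }Q,\\
&dy_2-\Delta^2y_2\,dt=(b_1y_1+b_2y_2+b_3Y_2+\chi_{G_0}u)\,dt+Y_2\,dW(t)&&\text{in }Q,\\
&y_1=\partial_\nu y_1=y_2=\partial_\nu y_2=0&&\text{on }\Sigma,\\
&(y_1,y_2)(T)=y^T&&\text{in }G,
\end{aligned}\right.
\end{equation}
with real coefficients
\[
a_j,\,b_j\in L^\infty_\F(0,T;L^\infty(G)),\qquad j=1,2,3.
\]
Set $\mathcal H=L^2_\F(\Omega;C([0,T];L^2(G)))\cap L^2_\F(0,T;H^2_0(G))$. Given $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G))^2$ and $u\in L^2_\F(0,T;L^2(G_0))$, there is exactly one weak solution with $y=(y_1,y_2)\in\mathcal H^2$ and $Y_1,Y_2\in L^2_\F(0,T;L^2(G))$; see \cite[Chapter 4]{LZ}.

\begin{definition}
System \eqref{eq:y} is \emph{null controllable at time $T$} if to each $y^T\in L^2_{\mathcal F_T}(\Omega;L^2(G))^2$ there corresponds some $u\in L^2_\F(0,T;L^2(G_0))$ for which $y(0)=0$ almost surely.
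\end{definition}

The control reaches the first equation only through the term $a_2y_2$, on which we impose the condition of \cite{Wang}.

\begin{assumption}\label{as}
For some nonempty open set $G_1\subset G_0$ and some $\sigma>0$, one of the two functions $a_2$, $-a_2$ is at least $\sigma$ almost everywhere on $\Omega\times(0,T)\times G_1$.
\end{assumption}

Our purpose is to prove the following theorem by a short argument.

\begin{theorem}\label{thm:main}
If Assumption \ref{as} holds, then \eqref{eq:y} is null controllable at every time $T>0$.
\end{theorem}

\begin{remark}
This is the main theorem of Wang \cite[Theorem 1.1]{Wang}, where it is assumed in addition that $a_3,b_3\in L^\infty_\F(0,T;W^{2,\infty}(G))$. The connectedness of $G$ is tacit there. It cannot be dropped, since the control has no effect on a component of $G$ that misses $G_0$.
\end{remark}

The system adjoint to \eqref{eq:y} is
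\begin{equation}\label{eq:z}
\left\{\begin{aligned}
&dz_1+\Delta^2z_1\,dt=-(a_1z_1+b_1z_2)\,dt-a_3z_1\,dW(t)&&\text{in }Q,\\
&dz_2+\Delta^2z_2\,dt=-(a_2z_1+b_2z_2)\,dt-b_3z_2\,dW(t)&&\text{in }Q,\\
&z_1=\partial_\nu z_1=z_2=\partial_\nu z_2=0&&\text{on }\Sigma,\\
&(z_1,z_2)(0)=z^0&&\text{in }G.
\end{aligned}\right.
\end{equation}
Each $z^0\in L^2(G)^2$ determines one weak solution $z=(z_1,z_2)\in\mathcal H^2$; see \cite[Chapter 3]{LZ}. Theorem \ref{thm:main} is the dual form of the next statement.

\begin{theorem}\label{thm:obs}
Under Assumption \ref{as}, there is $C>0$ such that every solution of \eqref{eq:z} obeys
\[
\E\|z(T)\|^2\le C\,\E\int_0^T\|z_2\|_{G_0}^2\,dt .
\]
\end{theorem}

Throughout, $C$ is a positive constant that may change at each occurrence. It depends at most on $T$, $\sigma$, the bounds of the coefficients, and the fixed sets and auxiliary functions.

The control of deterministic parabolic systems by fewer controls than equations is surveyed in \cite{ABGT}. For stochastic systems of second order see \cite{LiLu}, and for a one-dimensional system mixing orders two and four see \cite{HP}. Global Carleman estimates for $\partial_t+\Delta^2$ in several dimensions are due to Guerrero and Kassab \cite{GK,Kassab}, and a stochastic version to L\"u and Wang \cite{LW}.

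The proof of Theorem \ref{thm:obs} in \cite{Wang} follows the method of \cite{LW}. It combines a long pointwise identity for the fourth order operator, estimates of second and third order boundary traces, and $H^4$ regularity for the stochastic equation. Another route, due to Liu \cite{Liu}, passes from a deterministic parabolic Carleman estimate to a stochastic one through an auxiliary control problem. Elgrou, Oukdach and Rhandi \cite{EOR} use it for fourth order equations in one dimension, and obtain an estimate with no derivatives of the diffusion term. That route takes the deterministic fourth order estimate as its input. Here we start from the Laplacian instead.

Our weight does not depend on time. Fix concentric open balls $B_0\Subset B_1\Subset B_2\Subset G_1$. We use a function $\eta\in C^4(\R^n)$ and a bounded open set $\widetilde G\supset\overline G$ such that
\begin{equation}\label{eq:eta}
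\eta>0\ \text{ in }G,\qquad \eta\le0\ \text{ in }\widetilde G\setminus G,\qquad \nabla\eta\ne0\ \text{ on }\overline{\widetilde G}\setminus B_0 .
\end{equation}
Their existence is recalled in Section \ref{s2}. For $s,\lambda\ge1$ put
\[
\ell=s(e^{\lambda\eta}-1),\qquad\theta=e^\ell,\qquad M=\max_{\overline G}\,(e^{\lambda\eta}-1),
\]
so that
\begin{equation}\label{eq:theta}
1\le\theta\le e^{Ms}\ \text{ in }G,\qquad \theta\le1\ \text{ in }\widetilde G\setminus G .
\end{equation}

\begin{theorem}\label{thm:car}
There are $\lambda,s_0\ge1$ and $C>0$ with the following property. Let $s\ge s_0$, let $I\subset(0,T)$ be an open interval, and let $f,g\in L^2_\F(I;L^2(G))$. If $\varphi\in L^2_\F(I;H^2_0(G))$ is a continuous $L^2(G)$-valued process on $\overline I$ that vanishes at both endpoints and is a weak solution of
\[
d\varphi+\Delta^2\varphi\,dt=f\,dt+g\,dW(t),
\]
then
\begin{equation}\label{eq:car}
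\E\int_I\|\theta\varphi\|^2dt\le C\,\E\int_I\Big(s^{-6}\|\theta f\|^2+s^{-2}\|\theta g\|^2+e^{8Ms}\|\varphi\|_{B_1}^2\Big)dt .
\end{equation}
\end{theorem}

\begin{remark}
Three observations give \eqref{eq:car}. After a Fourier transform in time, the operator is $\Delta^2+i\tau$, a product of two second order operators. By \eqref{eq:theta}, extending a function across $\Gamma$ produces an error no larger than the source term, so an interior estimate suffices. Finally, the resulting resolvent bound is square integrable in $\tau$, which is what the It\^o isometry requires. Unlike the Carleman estimate of \cite{Wang}, \eqref{eq:car} controls no derivatives of $\varphi$, and its local term carries a crude exponential factor. Neither matters for Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
Several ingredients are borrowed. The weight and the computation in Lemma \ref{lem:lap} are the classical ones \cite{FI}. Factoring a fourth order operator and iterating second order Carleman estimates is a known device; see Le Rousseau and Robbiano \cite{LR}. The works \cite{GK,LW,Wang} already use the minimality of the weight on $\Gamma$ together with a regularity estimate, in order to absorb traces. Combining resolvent bounds with Plancherel's theorem is the usual proof of maximal regularity in Hilbert spaces \cite{dS}. Recovering $z_1$ from the product $z_1z_2$ goes back to de Teresa \cite{dT} and is also done in \cite{Wang}. The final telescoping sum is that of Miller \cite{Miller} and Phung and Wang \cite{PW}; see \cite{LW26} for a related use in stochastic equations. What we add is the derivation of \eqref{eq:car} by extension and Fourier transform, and the resulting short path to Theorem \ref{thm:obs}.
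\end{remark}

Section \ref{s2} contains two elliptic estimates. Theorems \ref{thm:car}, \ref{thm:obs} and \ref{thm:main} are then proved in Sections \ref{s3}, \ref{s4} and \ref{s5}, respectively.

\section{Preliminary results}\label{s2}

Besides well-posedness and It\^o's formula in the triple $H^2_0(G)\subset L^2(G)\subset H^{-2}(G)$ (see \cite{LiuR,LZ}), we quote only the following standard facts.

\begin{itemize}
\item[(a)] If $u\in H^2_0(G)$ and $\Delta^2u\in L^2(G)$, then $u\in H^4(G)$ and $\|u\|_{H^4(G)}\le C\|\Delta^2u\|$ \cite[Section 2.5]{GGS}.
\item[(b)] There is a linear extension operator $\mathcal E$ that is bounded both from $L^2(G)$ to $L^2(\R^n)$ and from $H^4(G)$ to $H^4(\R^n)$. On a ball $B$ one has $\|u\|_{H^k(B)}\le C\|u\|_{H^m(B)}^{k/m}\|u\|_B^{1-k/m}$ for $0<k<m$ \cite[Chapter 5]{AF}.
\item[(c)] There is $\eta_0\in C^2(\overline G)$ that is positive in $G$, vanishes on $\Gamma$, and has no critical point in $\overline G\setminus B_0$ \cite[Lemma 1.1]{FI}.
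\end{itemize}

To pass from (c) to \eqref{eq:eta}, take $r\in C^4(\R^n)$ with $G=\{r>0\}$ and $\nabla r\ne0$ on $\Gamma$. The quotient $\eta_0/r$ extends to a positive function in $C^1(\overline G)$. If a polynomial $p$ is close enough to it in $C^1(\overline G)$, then $\eta=pr$ satisfies \eqref{eq:eta} for a small neighbourhood $\widetilde G$ of $\overline G$.

In this section functions are complex valued, and $U=\widetilde G\setminus\overline{B_0}$.

\begin{lemma}\label{lem:lap}
There are $\lambda,s_0\ge1$ and $C>0$ such that
\[
(s^2+|\zeta|)\,\|\theta v\|_U\le Cs^{1/2}\,\|\theta(\Delta+\zeta)v\|_U
\]
whenever $s\ge s_0$, $\zeta\in\mathbb C$ satisfies $|\Re\zeta|\le|\Im\zeta|$, and $v\in H^2(U)$ has compact support in $U$.
\end{lemma}

\begin{proof}
By density we may take $v\in C_c^\infty(U)$. Integrals are over $U$, and until $\lambda$ is fixed the constants are independent of $\lambda$, $s$ and $\zeta$. Put $\mu=s\lambda e^{\lambda\eta}$, and let $s$ be so large, depending on $\lambda$, that $\mu\ge\lambda^2$ on $U$. Then
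\[
\nabla\ell=\mu\nabla\eta,\qquad
\nabla^2\ell=\lambda\mu\,\nabla\eta\otimes\nabla\eta+\mu\nabla^2\eta,\qquad
|\nabla\mu|+|\Delta\ell|\le C\mu^2,\qquad|\Delta^2\ell|\le C\mu^3 .
\]
With $w=\theta v$ and $F=\theta(\Delta+\zeta)v$ we have
\begin{equation}\label{eq:conj}
F=Sw+Aw+\zeta w,\qquad S=\Delta+|\nabla\ell|^2,\quad A=-2\nabla\ell\cdot\nabla-\Delta\ell .
\end{equation}
Write
\[
\mathcal X=\int\mu|\nabla w|^2,\qquad\mathcal Y=\int\mu|w|^2,\qquad\mathcal Z=\int\mu^3|w|^2 .
\]

The operator $S$ is symmetric and $A$ is skew-symmetric. Hence $\zeta$ drops out of the cross term when we expand the square of $F=(S+\Re\zeta)w+(A+i\Im\zeta)w$, and integration by parts gives
\[
\|F\|_U^2\ge2\Re\int Sw\,\overline{Aw}
=\int\Big[4\nabla^2\ell(\nabla w,\nabla\overline w)+\big(4\nabla^2\ell(\nabla\ell,\nabla\ell)-\Delta^2\ell\big)|w|^2\Big].
\]
We insert the formula for $\nabla^2\ell$ and discard the nonnegative term $4\lambda\mu|\nabla\eta\cdot\nabla w|^2$. As $|\nabla\eta|$ is bounded below on $U$, this leaves
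\begin{equation}\label{eq:l1}
\lambda\mathcal Z\le C\big(\|F\|_U^2+\mathcal X+\mathcal Z\big).
\end{equation}

Next, multiply \eqref{eq:conj} by $\mu\overline w$ and integrate. The result is
\[
|\zeta\mathcal Y-\mathcal X|\le\mathcal R:=\int\mu|F||w|+C\big(\sqrt{\mathcal X\mathcal Z}+\mathcal Z\big).
\]
Taking the imaginary part gives $|\zeta|\mathcal Y\le2|\Im\zeta|\mathcal Y\le2\mathcal R$, and therefore $\mathcal X\le3\mathcal R$. By Young's inequality,
\begin{equation}\label{eq:l2}
\mathcal X+|\zeta|\mathcal Y\le C\int\mu|F||w|+C\mathcal Z .
\end{equation}

Since $\mu\ge1$, \eqref{eq:l2} implies $\mathcal X\le C(\|F\|_U^2+\mathcal Z)$. Thus \eqref{eq:l1} yields $\mathcal Z\le C\|F\|_U^2$ for a large $\lambda$, which we now fix. Then $\mu$ is comparable to $s$, so $s^2\|w\|_U\le Cs^{1/2}\|F\|_U$. Moreover, \eqref{eq:l2} gives $|\zeta|\|w\|_U\le C\|F\|_U+Cs^2\|w\|_U$. These two bounds prove the lemma.
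\end{proof}

From now on $\lambda$ and $s_0$ are those of Lemma \ref{lem:lap}.

\begin{lemma}\label{lem:res}
For $s\ge s_0$, $\tau\in\R$ and $u\in H^4(G)\cap H^2_0(G)$,
\[
\|\theta u\|\le\frac{Cs}{s^4+|\tau|}\,\|\theta(\Delta^2+i\tau)u\|+Ce^{4Ms}\|u\|_{B_1}.
\]
\end{lemma}

\begin{proof}
Let $L=\Delta^2+i\tau$. Because $(\Delta^2u,u)$ is real, $\|Lu\|^2=\|\Delta^2u\|^2+\tau^2\|u\|^2$. So (a) and \eqref{eq:theta} give
\begin{equation}\label{eq:reg}
\|u\|_{H^4(G)}+|\tau|\|u\|\le C\|Lu\|\le C\|\theta Lu\| .
\end{equation}
Fix $\kappa\in C_c^\infty(U;[0,1])$ equal to $1$ near $\overline G\setminus B_1$, and put $v=\kappa\,\mathcal Eu$. Choose $\zeta$ with $\zeta^2=-i\tau$. Then $|\Re\zeta|=|\Im\zeta|$ and $L=(\Delta+\zeta)(\Delta-\zeta)$. Applying Lemma \ref{lem:lap} to each factor, we get
\begin{equation}\label{eq:twice}
(s^4+|\tau|)\|\theta v\|_U\le Cs\,\|\theta Lv\|_U .
\end{equation}

Outside $G$ we have $\theta\le1$, so (b) and \eqref{eq:reg} give
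\[
\|\theta Lv\|_{U\setminus G}\le C\big(\|u\|_{H^4(G)}+|\tau|\|u\|\big)\le C\|\theta Lu\| .
\]
Inside $G$ we have $Lv=\kappa Lu+[\Delta^2,\kappa]u$. The commutator has order three and vanishes on $G\setminus B_1$. By (b) and Young's inequality,
\[
\|\theta[\Delta^2,\kappa]u\|\le Ce^{Ms}\|u\|_{H^3(B_1)}\le C\|u\|_{H^4(G)}+Ce^{4Ms}\|u\|_{B_1}.
\]
With \eqref{eq:reg}, we conclude that $\|\theta Lv\|_U\le C\|\theta Lu\|+Ce^{4Ms}\|u\|_{B_1}$. It remains to insert this in \eqref{eq:twice} and to note that $\|\theta u\|\le\|\theta v\|_U+e^{Ms}\|u\|_{B_1}$.
\end{proof}

\section{Proof of the Carleman estimate}\label{s3}

\begin{proof}[Proof of Theorem \ref{thm:car}]
For $\tau\in\R$ put $\widehat\varphi(\tau)=\int_Ie^{-i\tau t}\varphi(t)\,dt\in H^2_0(G)$, and define $\widehat f(\tau)$ in the same way. Apply the product rule to $e^{-i\tau t}\varphi(t)$. Since $\varphi$ vanishes at the endpoints of $I$, for each $\tau$ we have almost surely, in $H^{-2}(G)$,
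\[
(\Delta^2+i\tau)\widehat\varphi(\tau)=\widehat f(\tau)+\int_Ie^{-i\tau t}g(t)\,dW(t).
\]
The right side lies in $L^2(G)$, so $\widehat\varphi(\tau)\in H^4(G)$ by (a). Lemma \ref{lem:res} and the It\^o isometry give, for every $\tau$,
\[
\E\|\theta\widehat\varphi(\tau)\|^2\le\frac{Cs^2}{(s^4+|\tau|)^2}\Big(\E\|\theta\widehat f(\tau)\|^2+\E\int_I\|\theta g\|^2dt\Big)+Ce^{8Ms}\,\E\|\widehat\varphi(\tau)\|_{B_1}^2 .
\]
The function $\tau\mapsto s^2(s^4+|\tau|)^{-2}$ has maximum $s^{-6}$ and integral $2s^{-2}$ over $\R$. Integrating in $\tau$ and using Plancherel's theorem, we obtain \eqref{eq:car}.
\end{proof}

\section{Proof of the observability estimate}\label{s4}

Let $z$ solve \eqref{eq:z}, and denote the right side of its $j$th equation by $f_j\,dt+g_j\,dW(t)$. Thus $|f_j|+|g_j|\le C|z|$. Put $N(t)=\E\|z(t)\|^2$. It\^o's formula and Gronwall's lemma give the energy estimate
\begin{equation}\label{eq:energy}
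N(t')+\E\int_t^{t'}\|z\|_{H^2(G)}^2\,dr\le CN(t),\qquad0\le t\le t'\le T .
\end{equation}
For an interval $I=(t_0,t_0+h)\subset(0,T)$ we set
\[
\delta(t)=\min\{t-t_0,\,t_0+h-t\},\qquad J(I)=\E\int_I\|z_2\|_{G_0}^2\,dt .
\]
The constants below do not depend on $I$ or $z$. We first estimate both components on $B_1$ in terms of $z_2$.

\begin{proposition}\label{prop:loc}
Under Assumption \ref{as},
\[
\E\int_I\delta\,\|z\|_{B_1}^2\,dt\le CN(t_0)^{7/8}J(I)^{1/8}.
\]
\end{proposition}

\begin{proof}
Let $X^2=\E\int_I\|z\|_{H^2(G)}^2dt$ and $D^2=\E\int_I\|z_2\|_{H^1(B_2)}^2dt$. By \eqref{eq:energy} and (b),
\begin{equation}\label{eq:XD}
D^2\le X^2\le CN(t_0),\qquad D^2\le CXJ(I)^{1/2}.
\end{equation}
Fix $\xi\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$, and let $Rv=\Delta(\xi v)-\xi\Delta v=2\nabla\xi\cdot\nabla v+v\Delta\xi$. For $j=1,2$, apply It\^o's formula to $\delta(t)(\xi z_j,z_2)$, which vanishes at both ends of $I$. Since $(\Delta z_2,Rz_j)=-(\nabla z_2,\nabla Rz_j)$, we find
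\begin{align*}
&\E\int_I\int_G\delta\xi\,\big(2\Delta z_j\Delta z_2+a_2z_1z_j\big)\,dx\,dt\\
&\quad=\E\int_I\Big[\delta'(z_j,\xi z_2)+\delta\,(f_j-b_2z_j-b_3g_j,\xi z_2)-\delta\,(\Delta z_j,Rz_2)+\delta\,(\nabla z_2,\nabla Rz_j)\Big]dt .
\end{align*}
Each term in the bracket is at most $C\|z\|_{H^2(G)}\|z_2\|_{H^1(B_2)}$ in absolute value. Hence the right side is at most $CXD$ in absolute value.

For $j=2$, the term $a_2z_1z_2$ also contributes at most $CXD$, so
\[
\E\int_I\int_G\delta\xi\,|\Delta z_2|^2\,dx\,dt\le CXD .
\]
For $j=1$, this bound, the Cauchy--Schwarz inequality and Assumption \ref{as} give
\[
\sigma\,\E\int_I\int_G\delta\xi\,z_1^2\,dx\,dt\le CX(XD)^{1/2}+CXD\le CX^{3/2}D^{1/2}.
\]
Also $\E\int_I\delta\|z_2\|_{B_1}^2dt\le CD^2\le CX^{3/2}D^{1/2}$. Finally, by \eqref{eq:XD},
\[
X^{3/2}D^{1/2}\le CX^{7/4}J(I)^{1/8}\le CN(t_0)^{7/8}J(I)^{1/8}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:step}
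Under Assumption \ref{as}, there is $C_*>0$ such that for every $I=(t_0,t_0+h)\subset(0,T)$,
\begin{equation}\label{eq:step}
N(t_0+h)\le e^{-1/h}N(t_0)+e^{C_*/h}J(I).
\end{equation}
\end{proposition}

\begin{proof}
The Lipschitz function $\rho=e^{s^2\delta}-1$ vanishes at the ends of $I$, and $|\rho'|=s^2(\rho+1)$ almost everywhere. Apply Theorem \ref{thm:car} to $\varphi=\rho z_j$, with $f=\rho'z_j+\rho f_j$ and $g=\rho g_j$. Summing over $j=1,2$ gives
\[
\E\int_I\rho^2\|\theta z\|^2dt\le Cs^{-2}\,\E\int_I(\rho^2+1)\|\theta z\|^2dt+Ce^{8Ms}\,\E\int_I\rho^2\|z\|_{B_1}^2dt .
\]
Choose $s_1\ge s_0$ such that $Cs_1^{-2}\le1/2$. For $s\ge s_1$ we absorb the term $\rho^2\|\theta z\|^2$ on the right, and then use \eqref{eq:theta} and \eqref{eq:energy}:
\begin{equation}\label{eq:abs}
\int_I\rho^2N(t)\,dt\le Che^{2Ms}N(t_0)+Ce^{8Ms}\,\E\int_I\rho^2\|z\|_{B_1}^2dt .
\end{equation}

Take $s=K/h$, with $K\ge\max\{4,s_1T\}$ to be chosen. Then $s\ge s_1$ and $s^2h=Ks\ge4$. On the middle half of $I$ we have $\rho\ge\frac12e^{Ks/4}$. By \eqref{eq:energy}, the left side of \eqref{eq:abs} is therefore at least $C^{-1}he^{Ks/2}N(t_0+h)$. On all of $I$ we have $\rho^2\le s^2\delta e^{2s^2\delta}\le s^2\delta e^{Ks}$. Proposition \ref{prop:loc} now yields
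\[
N(t_0+h)\le Ce^{-(K/2-2M)K/h}N(t_0)+CK^2h^{-3}e^{(8M+K/2)K/h}N(t_0)^{7/8}J(I)^{1/8},
\]
where $C$ is independent of $K$ and $h$. Fix $K$ so large that the first coefficient is at most $\frac12e^{-1/h}$ for all $h\in(0,T]$. The second coefficient is then at most $e^{C/h}$. The inequality $a^{7/8}b^{1/8}\le\varepsilon a+\varepsilon^{-7}b$, with $a=N(t_0)$, $b=e^{8C/h}J(I)$ and $\varepsilon=\frac12e^{-1/h}$, gives \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Put $q=C_*/(C_*+1)$, $T_k=q^kT$ and $h_k=T_k-T_{k+1}$ for $k\ge0$. Then $(C_*+1)/h_k=C_*/h_{k+1}$, so \eqref{eq:step} on the interval $(T_{k+1},T_k)$ reads
\[
e^{-C_*/h_k}N(T_k)-e^{-C_*/h_{k+1}}N(T_{k+1})\le\E\int_{T_{k+1}}^{T_k}\|z_2\|_{G_0}^2\,dt .
\]
Sum over $k$. As $N$ is bounded and $h_k\to0$, we obtain $e^{-C_*/h_0}N(T)\le\E\int_0^T\|z_2\|_{G_0}^2dt$.
\end{proof}

\section{Proof of the null controllability}\label{s5}

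\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $y^T$. As $z$ ranges over the solutions of \eqref{eq:z}, the restrictions $z_2|_{G_0}$ form a subspace of $L^2_\F(0,T;L^2(G_0))$. By Theorem \ref{thm:obs}, the linear functional $z_2|_{G_0}\mapsto\E(y^T,z(T))$ is well defined and bounded on this subspace. The Hahn--Banach and Riesz theorems provide $u\in L^2_\F(0,T;L^2(G_0))$ such that
\[
\E(y^T,z(T))=\E\int_0^T\int_{G_0}uz_2\,dx\,dt\qquad\text{for all }z^0\in L^2(G)^2 .
\]
Let $y$ be the solution of \eqref{eq:y} with this control. In It\^o's formula for $(y_1,z_1)+(y_2,z_2)$, all terms containing $\Delta^2$, $a_j$ or $b_j$ cancel, and we are left with
\[
\E(y^T,z(T))-\E(y(0),z^0)=\E\int_0^T\int_{G_0}uz_2\,dx\,dt .
\]
Hence $\E(y(0),z^0)=0$ for every $z^0\in L^2(G)^2$. Since $\mathcal F_0$ is trivial, $y(0)=0$ almost surely.
\end{proof}

\end{document}
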